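# Lower Bounds for Entropic Risk Optimization in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted Markov decision processes (MDPs) with the Entropic Risk Measure (ERM) can be solved to accuracy $\delta$ in $O(S^2A\log(1/\delta))$ operations when the discount factor $\gamma$ is fixed. We show that the factor $\log(1/\delta)$ is unavoidable in real arithmetic, although risk-neutral MDPs do not need it. We assume $S\ge18$ states, $A\ge4$ actions, $\gamma\ge1/2$, returns in $[0,1]$, a fixed risk level, and $\delta$ polynomially small in $S$, $A$, and $H=1/(1-\gamma)$. The worst-case number of bits needed to describe a $\delta$-optimal policy is then
$$\Theta\big(S\cdot\min\{SA,\;H\log A\}\cdot\log(1/\delta)\big).$$
An algebraic computation tree needs at least this order of operations to find only the first action. The operation bound is tight for these trees when $H\log A\ge SA$. We also give sparse MDPs on which truncated value iteration is optimal for fixed $\gamma$. The description and tree bounds hold for Entropic Value at Risk (EVaR) as well, and none of them uses a complexity-theoretic hypothesis.

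## 1 INTRODUCTION

Planners who care about bad outcomes often replace the expected return of an MDP by a risk measure, and they need to know what this costs. In the risk-neutral problem, an optimal policy takes about $S\log_2A$ bits to store. Policy iteration finds one exactly, with a number of arithmetic operations polynomial in $S$, $A$, and $H$ (Ye, 2011). Neither cost depends on an accuracy parameter.

Entropic risk measures come close to this benchmark. Discounted ERM satisfies a Bellman recursion in which the risk level shrinks geometrically (Chung and Sobel, 1987; Hau et al., 2023). Hau et al. (2023) run this recursion for $O(H\log(1/\delta))$ steps and append a risk-neutral policy. This gives a $\delta$-optimal policy in $O(S^2A\log(1/\delta))$ operations for fixed $\gamma$. They optimize EVaR by repeating the computation on a grid of risk levels.

There are reasons to hope for more. Every finite discounted MDP has an ERM-optimal policy that is eventually stationary (Jaquette, 1976; Bäuerle et al., 2026), so an exact solution is a finite object. Under the total-reward criterion in transient MDPs, stationary policies suffice (Su et al., 2025). Approximate versions of policy iteration and linear programming exist for the discounted problem (Zhang et al., 2026). The lower bound that we know for discounted planning in terms of $S$ and $A$, due to Chen and Wang (2017), is the $\Omega(S^2A)$ cost of reading the input, and it does not grow as $\delta\to0$.

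We prove two results that limit any improvement. Both hold under Assumption 2.2, which lists the parameter ranges given in the abstract, and both involve
$$\Lambda=S\cdot\min\{SA,\;H\log A\}\cdot\log(1/\delta).\tag{1}$$

The first result, in Section 3, is that $\delta$-optimal ERM policies have description length $\Theta(\Lambda)$. One can store a time-indexed table of actions, as Hau et al. (2023) do, or one can store a rounded copy of the whole MDP. In the worst case, no encoding beats the shorter of these two by more than a constant factor.

The second result is that an algebraic computation tree needs $\Omega(\Lambda)$ operations to output just the first action, or the optimal value to within $\delta$. When $H\log A\ge SA$, this bound is $\Omega(S^2A\log(1/\delta))$, and a non-uniform tree matches it. For fixed $\gamma$, truncated value iteration matches the lower bound on a family of sparse MDPs. If $\exp$ and $\log$ also have unit cost, we obtain the weaker bound $\Omega(\sqrt\Lambda)$. In both models, Ye's theorem has no analogue for ERM, even with 18 states and $\gamma=1/2$. Section 4 transfers the description and tree bounds to EVaR.

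Our construction uses the shrinking risk level as a clock that feeds one transition probability after another into a circuit that extracts its digits. The extraction step has well-known relatives in bit-extraction arguments for neural networks (Bartlett et al., 1998; Koiran and Sontag, 1998) and in the iterated sawtooth of Telgarsky (2016). Balaji et al. (2019) showed that finite-horizon Bellman backups can simulate arithmetic with maxima. An infinite-horizon MDP has no terminal time at which to start such a computation. The new step is to start many of them, at prescribed times and exactly, using stationary data.

## 2 BACKGROUND

We write $a{:}b$ for $\{a,\dots,b\}$. Logarithms are natural unless marked otherwise.

### 2.1 Markov Decision Processes

An MDP has $S$ states, $A$ actions, transition probabilities $p(s'|s,a)$, an initial state $s_0$, and rewards $r(s,a)\in[0,1-\gamma]$. A policy $\pi$ may be randomized and history-dependent. Its return is
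$$\mathfrak R^\pi=\sum_{t\ge0}\gamma^tr(S_t,A_t)\in[0,1].$$
We denote the set of these MDPs by $\mathcal M(S,A,\gamma)$. Smaller MDPs are padded with unreachable states and duplicate actions, and a duplicate is counted as the action that it copies.

### 2.2 Entropic Risk Measures

For $\beta>0$, $\alpha\in(0,1)$, and $L=-\log(1-\alpha)$, the two measures are (Ahmadi-Javid, 2012)
$$\mathrm{ERM}_\beta[X]=-\frac1\beta\log\mathbb E[e^{-\beta X}],\qquad \mathrm{EVaR}_\alpha[X]=\sup_{b>0}\Big(\mathrm{ERM}_b[X]-\frac Lb\Big).$$
Let $\rho$ be either one. A policy is *$\delta$-optimal* if $\rho[\mathfrak R^\pi]$ is within $\delta$ of its supremum over policies. Both measures are monotone and translation invariant. For both, restricting to deterministic Markov policies leaves the supremum unchanged (Hau et al., 2023).

We use the ERM recursion in exponential form. Let $W_t(s)$ be the infimum of $\mathbb E[\exp(-\beta\gamma^t\mathfrak R^\pi)]$ over policies started in $s$. Then (Chung and Sobel, 1987; Bäuerle et al., 2026, Theorem 3.1)
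$$Q_t(s,a)=e^{-\beta\gamma^tr(s,a)}\sum_{s'}p(s'|s,a)W_{t+1}(s'),\qquad W_t(s)=\min_aQ_t(s,a).\tag{2}$$
The *excess* of a policy is $\mathcal E(\pi)=\mathbb E[e^{-\beta\mathfrak R^\pi}]-W_0(s_0)$.

**Lemma 2.1.** *Every policy satisfies*
$$\mathcal E(\pi)=\sum_{t\ge0}\mathbb E\Big[e^{-\beta\sum_{t'<t}\gamma^{t'}r(S_{t'},A_{t'})}\big(Q_t(S_t,A_t)-W_t(S_t)\big)\Big].\tag{3}$$
*If $\pi$ is $\delta$-optimal for $\mathrm{ERM}_\beta$, then $\mathcal E(\pi)\le\beta\delta$.*

### 2.3 Measures of Complexity

Consider the shortest list of policies that contains a $\delta$-optimal policy for every MDP in $\mathcal M(S,A,\gamma)$. The *description length* is the base-2 logarithm of its size. It is the number of bits needed by the best encoding whose decoder does not see the MDP.

An *algebraic computation tree* receives $(p,r)$ as real inputs. Each internal node applies one of $+,-,\times,\div,\sqrt{\ }$ or branches on a comparison. It has at most two operands, which may be inputs, earlier results, or real constants. The cost is the depth. The model is non-uniform, since the tree may depend on $S,A,\gamma,\rho,\delta$.

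We consider two tasks. The *first-action problem* asks for an action that some $\delta$-optimal policy takes at time 0 with probability one. The *value problem* asks for a number within $\delta$ of the optimal value.

**Assumption 2.2.** We have $S\ge18$, $A\ge4$, $\gamma\in[1/2,1)$, and $0<\delta\le(SAH)^{-C}$, where $C$ is a sufficiently large constant that depends only on $\rho$.

Under this assumption, the constants implied in our theorems are absolute unless we say otherwise. The following elementary upper bounds are the ones we will match. Proofs for this section are in Appendix A.

**Proposition 2.3.** *Under Assumption 2.2, the description length for ERM and for EVaR is $O(\Lambda)$. For both measures, the first-action and value problems have trees of depth $O(S^2A\log(1/\delta))$.*

## 3 LOWER BOUNDS FOR THE ERM OBJECTIVE

Throughout this section, $\rho=\mathrm{ERM}_\beta$ for a fixed $\beta>0$. The proofs are in Appendix B. We begin with an example of how Bellman backups expose the digits of a number.

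*Example 1.* Three states with zero reward can implement the backup
$$(\ell,m,h)\mapsto\Big(\frac{\ell+m}2,\ \min\Big\{m,\frac{\ell+h}2\Big\},\ \frac{\ell+2m+h}4\Big).$$
For $z\in[0,1]$, it sends $(0,z,1)$ to $\frac z2(1,1,1)+\frac14(0,\min\{2z,2-2z\},1)$. Up to a shift and a scale, this applies the tent map to $z$. The minimizing actions in $\tau$ consecutive backups therefore locate $z$ to within $2^{-\tau}$. In a risk-neutral infinite-horizon problem, the value function is a fixed point, so this transient behavior never reaches the optimal policy. Under ERM, we can start it at times of our choice.

### 3.1 Main Results

**Theorem 3.1 (Description Length).** *Under Assumption 2.2, the description length of $\delta$-optimal ERM policies is $\Theta(\Lambda)$.*

The table produced by Algorithm 1 of Hau et al. (2023) takes $O(SH\log A\log(1/\delta))$ bits. It is therefore optimal up to a constant factor when $H\log A\le SA$.

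The next theorem shows that the difficulty remains when the output is a single action.

**Theorem 3.2 (Operation Count).** *Under Assumption 2.2, every algebraic computation tree for the first-action problem or the value problem has depth $\Omega(\Lambda)$. In particular, the optimal depth is $\Theta(S^2A\log(1/\delta))$ when $H\log A\ge SA$. If nodes may also apply $\exp$ and $\log$, the depth is $\Omega(\sqrt\Lambda)$.*

An exact algorithm is correct for every $\delta$. Its operation count in these models thus cannot be bounded by any function of $S,A,\gamma,\beta$.

**Theorem 3.3 (Sparse MDPs).** *Fix $\gamma$, let $A=4$, and let Assumption 2.2 hold. There are a reward function and a set of $O(S)$ triples $(s,a,s')$, both independent of $\delta$, with the following property. On MDPs with these rewards and with transitions supported on these triples, the optimal depth of an algebraic computation tree for the first-action problem is $\Theta(S\log(1/\delta))$. Truncated value iteration attains this order, with a constant that depends on $\gamma$.*

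### 3.2 The Risk Level as a Clock

It is convenient to design a risk-neutral problem with time-dependent rewards and then embed it in a stationary MDP.

A *scheduled system* has a finite set $\mathcal U$ of working states and finitely many *signals* $\phi_j\colon\mathbb N\to[0,1]$. Each signal is nonzero at no more than $B$ times, all in $0{:}N$. Each action $a$ in a state $u\in\mathcal U$ has a distribution $P(\cdot|u,a)$ on $\mathcal U$ and weights $w_j(u,a)\ge0$ with $\sum_jw_j(u,a)\le1$. The *gains* are zero for $t>N$ and satisfy
$$G_t(u,a)=\frac12\sum_{u'}P(u'|u,a)G_{t+1}(u')+\frac12\sum_jw_j(u,a)\phi_j(t),\qquad G_t(u)=\max_aG_t(u,a).\tag{4}$$
All gains are nonnegative.

**Lemma 3.4 (Clock Lemma).** *Let $\gamma\ge1/2$, and set $g=\beta e^{-\beta}\gamma^N/(12H)$ and $\psi=g^3/12$. A scheduled system can be extended to a stationary MDP by adding one state per signal and five more states, each with at most $B+1$ actions, so that*
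$$Q_t(u,a)=U_t-\psi\,G_t(u,a)$$
*for all $t\ge0$, $u\in\mathcal U$, and $a$. The numbers $U_t$ do not depend on $(u,a)$. The working states have zero reward, and their transition probabilities are affine in $P$ and $w$.*

### 3.3 The Hard Family

Fix integers $n\ge1$, $B\ge2$, $\tau\ge2$, and
$$1\le K\le\min\{nB-1,\;H\log B\}.\tag{5}$$
We construct an MDP $M(x)$ for each $x=(x_{ik})\in[0,1]^{n\times K}$. It has $n$ registers that work in $K$ rounds. In round $k$, register $i$ extracts $\tau$ base-$B$ digits from $x_{ik}$.

**Signals.** For $k\in0{:}K$, let
$$t_k=2+k(\tau+1),\qquad j_k=1+\lfloor k/B\rfloor,\qquad a_k=1+(k\bmod B).$$
Set $N=t_K$ and $J=\lceil(K+1)/B\rceil\le n$. There are two signals $\phi_j,\phi_j'$ for each $j\in1{:}J$. They vanish except for
$$\phi_{j_k}(t_k)=1,\qquad\phi'_{j_k}(t_k)=a_k/B\qquad(k\in0{:}K).$$
The pairs $(j_k,a_k)$ are distinct. Put $x_i(j_k,a_k)=x_{ik}$ for $k\in1{:}K$, and $x_i(j,a)=0$ for all other pairs.

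**Registers.** An idle state $o$ has one action, with $P(o|o)=1$ and zero weights, so its gain is zero. Register $i\in1{:}n$ consists of states $\ell_i,m_i,h_i$. Each has $B$ load actions and $B$ fold actions.

*Load action* $a\in1{:}B$ has $P$ concentrated on $o$. For each $j$, it has weight
$$\frac{2a/B}{4J}\ \text{ on }\phi'_j\qquad\text{and}\qquad\frac{1-a^2/B^2+\chi/B^2}{4J}\ \text{ on }\phi_j,\tag{6}$$
where $\chi$ equals $0$, $x_i(j,a)$, and $1$ in $\ell_i$, $m_i$, and $h_i$, respectively. These weights are nonnegative and sum to less than one.

To define the fold actions, let $Z(z)=\operatorname{dist}(Bz,2\mathbb Z)$ on $[0,1]$. Its iterates are $Z^\sigma(z)=\operatorname{dist}(B^\sigma z,2\mathbb Z)$. For $d\in0{:}B-1$, let $Z_d$ be the affine function that agrees with $Z$ on $[d/B,(d+1)/B]$, and set
$$f_d(z)=\frac12+\frac1{2B}\sum_{d'=1}^d\Big(z-\frac{d'}B\Big),\qquad\lambda=\frac1{4B^2}.$$
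*Fold action* $d$ has zero weights. Its distribution on $(\ell_i,m_i,h_i)$ is
$$\big(1-F(1),\ F(1)-F(0),\ F(0)\big),\tag{7}$$
where $F$ equals $f_d$, $f_d+\lambda Z_d$, and $f_d+\lambda$ in $\ell_i$, $m_i$, and $h_i$, respectively.

**Lemma 3.5 (Register Contents).** *The vectors in (7) are probability vectors. Let $\kappa_\sigma=(8JB^2)^{-1}(8B^2)^{-\sigma}$. For $i\in1{:}n$, $k\in1{:}K$, $\sigma\in0{:}\tau$, and $t=t_k-\sigma$, there is an $\omega\ge0$ such that*
$$\big(G_t(\ell_i),G_t(m_i),G_t(h_i)\big)=\omega\,(1,1,1)+\kappa_\sigma\big(0,Z^\sigma(x_{ik}),1\big).\tag{8}$$

**Probes.** Let $\gamma_k=\gamma^{t_{k-1}-2}\in[\gamma^N,1]$ for $k\in1{:}K$, and let $\eta=\gamma^N/(2n\sum_k\gamma_k)\le1/2$. For each $i$, we add working states $q_i^0,q_i^1$ with two actions each.

- *Skip* has zero weights and $P$ concentrated on $h_i$.
- *Read* has weight $1/J$ on every $\phi_j$ and zero weight on every $\phi'_j$. In $q_i^1$, its $P$ is concentrated on $m_i$. In $q_i^0$, its $P$ puts mass $1-\eta$ on $\ell_i$ and mass $\eta$ on $h_i$.

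**Initial states.** Apply Lemma 3.4 to this system, and add states $s_0,s^0,s^1$ with zero reward. In $s_0$, action $\iota\in\{0,1\}$ leads to $s^\iota$. The only action in $s^\iota$ stays there with probability $\gamma$. Otherwise, it moves to a uniformly random one of the $2n$ states $\ell_i,q_i^\iota$.

The resulting MDP $M(x)$ has at most $7n+9$ states and $2B$ actions. Only the transition probabilities of the load actions in the states $m_i$ depend on $x$. They are affine in $x$ and can all be computed from $x$ in $O(nK)$ operations.

**Proposition 3.6.** *Let $\Gamma=c_\beta\,n^{-2}H^{-4}B^{-44\tau}$, where $c_\beta=(\beta e^{-\beta})^3/(32\cdot12^4)$.*

1. *Let $x\ne x'$ be points whose coordinates are all odd multiples of $1/(2B^\tau)$. No policy has excess below $\Gamma$ in both $M(x)$ and $M(x')$.*
2. *If every coordinate of $x$ is an even multiple of $B^{-\tau}$, then each policy that starts with action 1 has excess at least $\Gamma$. If some coordinate is an odd multiple of $B^{-\tau}$, the same holds for action 0.*

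Part 1 forces many different policies, which gives Theorem 3.1. Part 2 splits the inputs on which an algorithm answers 0 into many connected components, which gives Theorems 3.2 and 3.3.

## 4 LOWER BOUNDS FOR THE EVaR OBJECTIVE

The clock is tuned to one risk level, whereas EVaR chooses its level separately for each policy. We hold this level nearly constant by entering $M(x)$ with a small probability and playing a fixed lottery otherwise. The proofs are in Appendix C.

Let $\nu_0$ be the law with mass $(1-\alpha)/2$ at $0$ and the remaining mass at $1/2$.

**Lemma 4.1 (Linearization).** *For each $\alpha\in(0,1)$ there are $\beta,c>0$ such that, for all sufficiently small $\varepsilon>0$ and all laws $\mu$ on $[0,1]$,*
$$\mathrm{EVaR}_\alpha\big[(1-\varepsilon)\nu_0+\varepsilon\mu\big]=V_\varepsilon-c\,\varepsilon\int e^{-\beta z}\,d\mu(z)+O(\varepsilon^2).$$
*The number $V_\varepsilon$ does not depend on $\mu$, and the implied constant depends only on $\alpha$.*

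This reduction squares the accuracy, which changes $\log(1/\delta)$ by only a constant factor.

**Theorem 4.2.** *For every fixed $\alpha\in(0,1)$, the conclusions of Theorems 3.1 and 3.2 hold for $\mathrm{EVaR}_\alpha$ under Assumption 2.2.*

*Remark 1 (Non-uniformity).* The trees in Proposition 2.3 round the input and look up the answer. They show that the lower bound cannot be raised in this model when $H\log A\ge SA$, but they are not practical algorithms. In particular, our results do not decide whether uniform algorithms need the factor $H$ in the ERM running time of Hau et al. (2023), or a power of $1/\delta$ for EVaR.

## 5 CONCLUSION

For polynomially small $\delta$ and the parameter ranges of Assumption 2.2, we determined the description length of near-optimal ERM and EVaR policies up to a constant factor. We showed that the same quantity bounds from below the arithmetic work needed to find one action. The logarithmic dependence on accuracy in the ERM algorithm of Hau et al. (2023) therefore cannot be improved in real arithmetic.

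Two gaps remain. For fixed $\gamma$ and dense transitions, the operation count lies between the orders $S\log A\log(1/\delta)$ and $S^2A\log(1/\delta)$. With unit-cost $\exp$ and $\log$, our lower bound is only the square root of the algebraic one.

## A PROOFS OF SECTION 2

*Proof of Lemma 2.1.* Let $Y_t=\exp(-\beta\sum_{t'<t}\gamma^{t'}r(S_{t'},A_{t'}))\,W_t(S_t)$. By (2), the $t$-th term of (3) equals $\mathbb E[Y_{t+1}-Y_t]$. Since $W_t\to1$ uniformly, $\mathbb E[Y_t]\to\mathbb E[e^{-\beta\mathfrak R^\pi}]$, and the sum telescopes. The second claim follows from $\log v-\log u\ge v-u$ for $0<u\le v\le1$. □

*Proof of Proposition 2.3.* Let $\varepsilon=\delta/10$ and $T=\lceil H\log(1/\varepsilon)\rceil$. The return $\mathfrak R_T^\pi$ of the first $T$ steps satisfies $0\le\mathfrak R^\pi-\mathfrak R^\pi_T\le\gamma^T\le\varepsilon$.

**Storing a table.** Take an $\varepsilon$-optimal deterministic Markov policy, and replace all its actions from time $T$ on by one fixed action. The result is $2\varepsilon$-optimal. There are at most $A^{ST}$ such policies, so the description length is $O(SH\log A\log(1/\delta))$.

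**Storing the MDP.** For ERM, let $b_-=b_+=\beta$ and $\tilde\rho(\pi)=\mathrm{ERM}_\beta[\mathfrak R_T^\pi]$. For EVaR, let $b_-=L$, $b_+=L/\varepsilon$, and
$$\tilde\rho(\pi)=\max_{b\in[b_-,b_+]}\big(\mathrm{ERM}_b[\mathfrak R^\pi_T]-L/b\big).$$
The expression being maximized is negative for $b<b_-$. For $b>b_+$, it is at most $\mathrm{ERM}_{b_+}[\mathfrak R_T^\pi]$, because ERM is non-increasing in its level. Moreover, $0\le\mathrm{ERM}_{b_+}[\mathfrak R_T^\pi]\le\tilde\rho(\pi)+\varepsilon$. For both measures, therefore,
$$\tilde\rho(\pi)\le\rho[\mathfrak R^\pi]\le\tilde\rho(\pi)+2\varepsilon.\tag{9}$$

Set $\zeta=\varepsilon b_-/(2T)$ and $\xi=\zeta e^{-b_+}/S$. Divide the range of each transition probability into $[0,\xi]$ and the intervals $(\xi e^{i\zeta},\xi e^{(i+1)\zeta}]$ for $i\ge0$. Divide the range of each reward into intervals of length $(1-\gamma)\varepsilon$. A probability has at most $2+(b_++\log(S/\zeta))/\zeta$ intervals. Under Assumption 2.2, every input thus has at most $\delta^{-4}$ intervals. Their products partition $\mathcal M(S,A,\gamma)$ into at most $\delta^{-8S^2A}$ cells.

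Let $(p,r)$ and $(p',r')$ lie in one cell. Fix $\pi$ and $b\in[b_-,b_+]$, and first use the rewards $r$ in both MDPs. Under $p$, the paths of length $T$ that contain a transition of probability at most $\xi$ have total probability at most $TS\xi$. Every other path is at most $e^{\zeta T}$ times as likely under $p$ as under $p'$. Since $e^{-b\mathfrak R^\pi_T}\ge e^{-b_+}$,
$$\mathbb E_p[e^{-b\mathfrak R_T^\pi}]\le(e^{\zeta T}+\zeta T)\,\mathbb E_{p'}[e^{-b\mathfrak R_T^\pi}]\le e^{2\zeta T}\,\mathbb E_{p'}[e^{-b\mathfrak R_T^\pi}].$$
By symmetry, the two ERM values differ by at most $2\zeta T/b\le\varepsilon$. Replacing $r$ by $r'$ costs at most another $\varepsilon$. By (9), the values of $\rho[\mathfrak R^\pi]$ in the two MDPs differ by at most $4\varepsilon$.

Choose one MDP in each nonempty cell and a deterministic $2\varepsilon$-optimal policy for it. This policy is $\delta$-optimal throughout the cell, so the description length is $O(S^2A\log(1/\delta))$. A tree finds the cell by binary search on each input. It then outputs the stored first action or the stored optimal value. □

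## B PROOFS OF SECTION 3

*Proof of Lemma 3.4.* Add absorbing states $e_0,\dots,e_3$, where $e_i$ has reward $(1-\gamma)i/3$. With $y_t=\exp(-\beta\gamma^{t+2}/3)$, we have $W_{t+2}(e_i)=y_t^i$. The sequence $y_t$ increases to 1, and for $t\le N$,
$$y_{t+1}-y_t\ge e^{-\beta}\cdot\frac\beta3\,\gamma^{t+2}(1-\gamma)\ge g.$$
Consequently, for $\theta\le N$ and $t\ne\theta$,
$$|y_t-y_\theta|\ge g\qquad\text{and}\qquad1-y_\theta\ge g.\tag{10}$$

Let $R(y)=\sum_{i=0}^3R_iy^i$ satisfy $R(1)=0$ and $|R_i|\le1/4$. It defines a zero-reward action that moves to $e_i$ with probability $1/4+R_i$. At time $t+1$, this action has $Q$-value $\bar W_t+R(y_t)$, where $\bar W_t=(1+y_t+y_t^2+y_t^3)/4$.

Add a state $c_0$ whose only action is given by $R=0$. For each signal $\phi_j$, add a state $c_j$. It has the action $R=0$ and, for each $\theta$ with $\phi_j(\theta)>0$, the action
$$R(y)=\frac{1-y}{12}\big((y-y_\theta)^2-\zeta\big),\qquad\zeta=\frac{12\,\psi\,\phi_j(\theta)}{1-y_\theta}.$$
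By (10), $0\le\zeta\le g^2\le1$. The coefficients of $12R$ are $y_\theta^2-\zeta$, $\ \zeta-2y_\theta-y_\theta^2$, $\ 1+2y_\theta$, and $-1$. They lie in $[-3,3]$, so the action is valid. We have $R(y_\theta)=-\psi\phi_j(\theta)$, and (10) gives $R(y_t)\ge0$ for $t\ne\theta$. Minimizing over actions yields, for all $t\ge0$,
$$W_{t+1}(c_0)=\bar W_t,\qquad W_{t+1}(c_j)=\bar W_t-\psi\,\phi_j(t).$$

In a working state $u$, let action $a$ have zero reward. It moves to $u'\in\mathcal U$ with probability $P(u'|u,a)/2$, to $c_j$ with probability $w_j(u,a)/2$, and to $c_0$ otherwise. Then (2) becomes
$$Q_t(u,a)=\frac12\sum_{u'}P(u'|u,a)W_{t+1}(u')+\frac12\bar W_t-\frac\psi2\sum_jw_j(u,a)\phi_j(t).\tag{11}$$
Set $U_t=\sum_{i\ge0}2^{-i-1}\bar W_{t+i}$, so that $U_t=(U_{t+1}+\bar W_t)/2$. By (4), the quantities $U_t-\psi G_t(u,a)$ and their minima over $a$ also satisfy (11). This recursion is a $\frac12$-contraction on bounded sequences, so its bounded solution is unique. □

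*Proof of Lemma 3.5.* **Fold actions.** Let
$$f(z)=\max_df_d(z)=\frac12+\frac1{2B}\sum_{d'=1}^{B-1}\Big(z-\frac{d'}B\Big)_+.$$
On $[d/B,(d+1)/B]$, the function $f$ equals $f_d$ and has slope $d/(2B)$. The function $f+\lambda Z$ has slope $(2d+(-1)^d)/(4B)$ there. Both slope sequences are non-decreasing in $d$ and lie in $[0,1/2]$. Hence $f$, $f+\lambda Z$, and $f+\lambda$ are convex on $[0,1]$, and each is the maximum of its affine pieces.

These three functions take values in $[1/2,1]$. Each affine piece $F$ lies below its function, touches it, and has slope in $[0,1/2]$. Thus $0\le F(0)\le F(1)\le1$, and (7) is a probability vector. The mean of $(0,z,1)$ under it is $F(z)$.

It follows that if the register holds $\omega(1,1,1)+\kappa(0,z,1)$ at time $t+1$, with $\kappa>0$ and $z\in[0,1]$, then the best fold actions at time $t$ have gains
$$\frac{\omega+\kappa f(z)}2\,(1,1,1)+\frac{\kappa}{8B^2}\big(0,Z(z),1\big).\tag{12}$$

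**Load actions.** A load action has zero gain at times other than $t_0,\dots,t_K$. At time $t_k$, by (6), load action $a$ has gain
$$\frac1{8J}\Big(1+\frac{a_k^2-(a-a_k)^2+\chi}{B^2}\Big),$$
where $\chi\in[0,1]$ is evaluated at $(j_k,a)$. For $a\ne a_k$, we have $\chi-(a-a_k)^2\le0$, so $a=a_k$ is a best load action. For $k\ge1$, the best load gains are therefore
$$\frac{1+a_k^2/B^2}{8J}\,(1,1,1)+\kappa_0\,(0,x_{ik},1).\tag{13}$$
All three entries lie in $[\frac1{8J},\frac9{32J}]$.

**Induction.** We go backward in time. At $t_K$, fold actions have zero gain, so the register holds (13). Suppose it holds (13) at $t_k$. At times $t_k-1,\dots,t_k-\tau$, load actions have zero gain, so (12) applies and gives (8).

Each fold step reduces the largest gain in the register by a factor of at least two. Since $t_k-\tau=t_{k-1}+1$, a fold action at $t_{k-1}$ has gain at most $\frac14\cdot\frac9{32J}<\frac1{8J}$. If $k\ge2$, the register thus holds (13) for round $k-1$ at time $t_{k-1}$. □

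*Proof of Proposition 3.6.* Define
$$\Gamma_0=\frac{\psi\,\kappa_\tau\,\gamma^N}{32\,nHB^{\tau+1}}.$$
We have $\gamma\ge e^{-2/H}$ and $N\le4K\tau$, so (5) gives $\gamma^N\ge B^{-8\tau}$. Also, $\kappa_\tau\ge n^{-1}B^{-10\tau}$ and $B^{\tau+1}\le B^{2\tau}$. Substituting the value of $\psi$ shows that $\Gamma_0\ge\Gamma$.

**Part 1.** Fix $i$, $k$, and $\sigma\in0{:}\tau-1$, and let $t=t_k-\sigma-1$. The number $z=Z^\sigma(x_{ik})$ is an odd multiple of $1/(2B^{\tau-\sigma})$. Its distance from every multiple of $1/B$ is therefore at least $1/(2B^\tau)$. Call $d=\lfloor Bz\rfloor$ its *digit*.

By (8), fold action $d'$ in $\ell_i$ has gain $(\omega+\kappa_\sigma f_{d'}(z))/2$ at time $t$. For $d'\ne d$, we have $f_d(z)-f_{d'}(z)\ge1/(4B^{\tau+1})$. Load actions have zero gain at this time, while fold action $d$ has gain at least $\kappa_\sigma/4$. By Lemma 3.4, every action $a$ other than fold action $d$ satisfies
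$$Q_t(\ell_i,a)-W_t(\ell_i)\ge\frac{\psi\kappa_\tau}{8B^{\tau+1}}.$$

Let $E_{it}$ be the event that the process first enters the working states at time $t$ and does so in $\ell_i$. Under every policy,
$$\mathbb P[E_{it}]=\frac{\gamma^{t-2}}{2nH}\ge\frac{\gamma^N}{2nH},$$
and no reward is collected before time $t$ on this event. All terms of (3) are nonnegative. A policy with excess below $\Gamma_0$ must therefore choose fold action $d$ with conditional probability greater than $1/2$, given $E_{it}$.

The conditional law of this action depends on the policy but not on $x$. If one policy has excess below $\Gamma$ in both $M(x)$ and $M(x')$, then $x_{ik}$ and $x'_{ik}$ have the same $\tau$ digits. Moreover, $Z^\tau(x_{ik})=Z^\tau(x'_{ik})=1/2$, and $Z$ is injective on each interval $[d/B,(d+1)/B]$. Inverting $Z$ one step at a time gives $x_{ik}=x'_{ik}$ for all $i$ and $k$.

**Part 2.** By (8), and because gains vanish after $N$, we have for all $t\ge3$ that
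$$G_t(\ell_i)\le G_t(m_i)\le G_t(h_i)\le G_t(\ell_i)+\kappa_0.$$
At a time $t\ge2$ outside $\{t_0,\dots,t_K\}$, skipping is thus optimal in both $q_i^0$ and $q_i^1$, and their gains agree. At the times $t_k$, reading earns an extra $1/(2J)>\kappa_0/2$ and is optimal in both. The gains still agree at $t_K$, since the register is zero at $t_K+1$. For $k\in1{:}K$, equation (8) with $\sigma=\tau$ gives
$$G_{t_{k-1}}(q_i^1)-G_{t_{k-1}}(q_i^0)=\frac{\kappa_\tau}2\big(Z^\tau(x_{ik})-\eta\big).$$

Unrolling (2) in $s^\iota$ yields
$$Q_0(s_0,\iota)=\sum_{t\ge2}\frac{\gamma^{t-2}}{2nH}\sum_i\big(W_t(\ell_i)+W_t(q_i^\iota)\big).$$
By Lemma 3.4 and the choice of $\eta$,
$$Q_0(s_0,0)-Q_0(s_0,1)=\frac{\psi\kappa_\tau}{4nH}\Big(\sum_{i,k}\gamma_kZ^\tau(x_{ik})-\frac{\gamma^N}2\Big).$$
The function $Z^\tau$ is nonnegative. It equals 0 at even multiples of $B^{-\tau}$ and 1 at odd multiples. The bracket thus equals $-\gamma^N/2$ in the first case of the statement and is at least $\gamma^N/2$ in the second. In each case, the stated action contributes at least $\psi\kappa_\tau\gamma^N/(8nH)\ge\Gamma$ to (3). □

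**Choice of parameters.** For the proofs of the theorems, set
$$n=\Big\lfloor\frac{S-11}7\Big\rfloor,\quad B=\Big\lfloor\frac A2\Big\rfloor,\quad K=\min\{nB-1,\lfloor H\log B\rfloor\},\quad\tau=\Big\lfloor\frac{\log(1/\delta)}{176\log B}\Big\rfloor.$$
This leaves two spare states for Appendix C. Under Assumption 2.2, we have $n\ge S/24$, $B\ge A/3$, $\log B\ge\frac13\log A$, $K\ge\frac12\min\{nB,H\log B\}$, and $\tau\ge2$. Hence
$$nK\tau\log B=\Omega(\Lambda).\tag{14}$$
Also, $B^{-44\tau}\ge\delta^{1/4}$, so $\Gamma\ge c_\beta S^{-2}H^{-4}\delta^{1/4}$. Given any constant $C_\rho$ that depends only on $\rho$, we can therefore take $C$ large enough that
$$C_\rho\sqrt\delta<\Gamma.\tag{15}$$
By Lemma 2.1 and (15) with $C_\rho=\beta$, every $\delta$-optimal policy for $M(x)$ has excess below $\Gamma$.

*Proof of Theorem 3.1.* There are $B^{\tau nK}$ points $x$ of the kind in part 1 of Proposition 3.6, and no policy is $\delta$-optimal for two of them. Equation (14) gives the lower bound. Proposition 2.3 gives the upper bound. □

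The next proof uses two published bounds.

- **(Ben-Or, 1983.)** If an algebraic computation tree of depth $D$ decides membership in $Y\subseteq\mathbb R^m$, then $Y$ has at most $2^{O(D+m)}$ connected components.
- **(Khovanskii, 1991; see also Gabrielov and Vorobjov, 2004.)** The common zero set in $\mathbb R^k$ of finitely many polynomials of degree at most three in $v_1,\dots,v_k,e^{v_1},\dots,e^{v_k}$ has at most $2^{O(k^2)}$ connected components.

*Proof of Theorem 3.2.* Let $m=nK$. Take a tree of depth $D$ that solves the first-action problem on all the MDPs $M(x)$, and let $Y\subseteq[0,1]^m$ be the set on which it answers 0.

By part 2 of Proposition 3.6, $Y$ contains every point of the cube whose coordinates are even multiples of $B^{-\tau}$. It avoids every hyperplane on which one coordinate is an odd multiple. Any two of these points are separated by such a hyperplane. The number of components of $Y$ is thus at least
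$$(B^\tau/2)^m\ge B^{\tau m/2}=e^{\Omega(\Lambda)}.\tag{16}$$

Next, we show that $D\ge m/2$. Consider the path followed by $\bar x=(2B^{-\tau},\dots,2B^{-\tau})\in Y$. It reads at most $2D$ inputs, each affine in $x$. If $2D<m$, these inputs are all constant on some line through $\bar x$. Move along that line until a coordinate has first changed by $B^{-\tau}$. The new point lies in the cube, since $B^\tau\ge4$, and it follows the same path. It also lies on an excluded hyperplane, a contradiction.

Testing $x\in[0,1]^m$ and computing $M(x)$ take $O(m)=O(D)$ operations. Hence a tree of depth $O(D)$ decides membership in $Y$. Ben-Or's bound and (16) give $D=\Omega(\Lambda)$.

Now allow $\exp$ and $\log$. The argument is unchanged up to the use of Ben-Or's bound. Along a path of the tree that decides $Y$, introduce a variable for each computed value and express each node by equations.

- Write $v=\exp u$ as it stands, and write $v=\log u$ as $u=e^v$.
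- With a fresh variable $w$, write $u>0$ as $uw^2=1$, write $u\ge0$ as $u=w^2$, and write $u\ne0$ as $uw=1$.
- Express arithmetic operations and square roots by quadratic equations together with these conditions.

The points that follow the path form a projection of a zero set as in Khovanskii's bound, with $k=O(D)$. Projection does not increase the number of components, and there are $2^{O(D)}$ paths. So $Y$ has at most $2^{O(D^2)}$ components, and $D=\Omega(\sqrt\Lambda)$.

Finally, take a tree for the value problem. Run it on the two MDPs obtained by forcing action 0 or action 1 in $s_0$, and choose the action with the larger output. Deterministic policies approach the optimal value, so that value is the larger of the two forced values. Some $3\delta$-optimal policy therefore starts with the chosen action. The first-action bounds at accuracy $3\delta$ now apply, after increasing $C$.

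The matching upper bound for $H\log A\ge SA$ is Proposition 2.3. □

*Proof of Theorem 3.3.* Keep $n$ and $\tau$ as above, with $B=2$, but take $K=1$. Then $J=1$, and (5) and (15) still hold. The actions in $s^0$ and $s^1$ have $2n+1$ possible successors, and all other actions have a bounded number. These $O(S)$ triples and the rewards do not depend on $x$ or $\tau$. The proof of Theorem 3.2 with $m=n$ gives depth $\Omega(n\tau)=\Omega(S\log(1/\delta))$.

For the upper bound, let $T=\lceil H\log(1/\delta)\rceil$ and run (2) backward from the terminal value 1 at time $T$. The exponential factors are constants of the tree, so each step costs $O(S)$ operations. The greedy policy is optimal for the return of the first $T$ steps. The omitted return lies in $[0,\delta]$, so any continuation of this policy is $\delta$-optimal. □

## C PROOFS OF SECTION 4

*Proof of Lemma 4.1.* Constants in this proof depend only on $\alpha$. For a law $\nu$ on $[0,1]$, define
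$$\Phi_\nu(b)=\int e^{-bz}\,d\nu(z),\qquad h_\nu(b)=-\frac{\log\Phi_\nu(b)+L}b,\qquad I_\nu(b)=b\,\frac{\Phi'_\nu(b)}{\Phi_\nu(b)}-\log\Phi_\nu(b).$$
Then $\mathrm{EVaR}_\alpha[\nu]=\sup_{b>0}h_\nu(b)$. Differentiation gives
$$h'_\nu(b)=\frac{L-I_\nu(b)}{b^2},\qquad I'_\nu(b)=b\,(\log\Phi_\nu)''(b)\ge0.$$
For $\nu_0$, the derivative $I'_{\nu_0}$ is positive on $(0,\infty)$, and $I_{\nu_0}$ increases from $0$ to $L+\log2$. Let $\beta$ be the unique solution of $I_{\nu_0}(\beta)=L$.

Let $\nu=(1-\varepsilon)\nu_0+\varepsilon\mu$. On $[\beta/2,2\beta]$, the functions $\Phi_\nu$ and $\Phi'_\nu$ are within $\varepsilon$ of $\Phi_{\nu_0}$ and $\Phi'_{\nu_0}$, and both transforms are at least $e^{-2\beta}$. Hence $I_\nu=I_{\nu_0}+O(\varepsilon)$ there, uniformly in $\mu$.

Since $I'_{\nu_0}$ is bounded away from zero on this interval, $I_\nu-L$ changes sign within an interval $\beta\pm O(\varepsilon)$. Because $I_\nu$ is monotone, $h_\nu$ attains its global maximum in that smaller interval. On it, $|h'_\nu|=O(\varepsilon)$. Therefore
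$$\mathrm{EVaR}_\alpha[\nu]=h_\nu(\beta)+O(\varepsilon^2)=h_{\nu_0}(\beta)+\frac\varepsilon\beta-\frac{\varepsilon\,\Phi_\mu(\beta)}{\beta\,\Phi_{\nu_0}(\beta)}+O(\varepsilon^2).$$
This proves the claim with $c=1/(\beta\Phi_{\nu_0}(\beta))$. □

*Proof of Theorem 4.2.* The upper bounds are Proposition 2.3. For the lower bounds, build $M(x)$ with the level $\beta$ of Lemma 4.1 and the parameters chosen in Appendix B. Add two absorbing states with rewards $0$ and $(1-\gamma)/(2\gamma)$, both of which lie in $[0,1-\gamma]$. Entering them at time 1 gives returns $0$ and $1/2$.

Let $\varepsilon=\sqrt\delta$. Change action $\iota$ in $s_0$ so that it leads to $s^\iota$ with probability $\varepsilon$ and otherwise to the two new states, in the proportions of $\nu_0$. Call the result $M'(x)$. It has at most $7n+11\le S$ states and depends on $x$ in the same way as $M(x)$.

A policy for $M'(x)$ restricts to a policy for $M(x)$ with the same first action. This restriction does not depend on $x$, and every policy for $M(x)$ arises in this way. If the restricted policy has return law $\mu$, then the original has return law $(1-\varepsilon)\nu_0+\varepsilon\mu$.

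Compare a $\delta$-optimal EVaR policy $\pi$ for $M'(x)$ with a policy whose restriction is ERM-optimal. Lemma 4.1 gives
$$c\,\varepsilon\,\mathcal E(\pi)\le\delta+O(\varepsilon^2),$$
where the excess is that of the restriction to $M(x)$. Thus $\mathcal E(\pi)\le C_\rho\sqrt\delta$ for a constant $C_\rho$ that depends only on $\alpha$, and (15) gives $\mathcal E(\pi)<\Gamma$.

The lower-bound proofs of Theorems 3.1 and 3.2 use only two facts about the objective: this bound on the excess, and that deterministic policies approach the optimal value. They therefore apply to the family $M'(x)$. □
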